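\documentclass{llncs}
\usepackage{amsmath,amssymb}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\aout}{\mathtt{Out}}
\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\pr}{\mathrm{pr}}

\title{The Complexity of Approximate Timed Comparisons of Semi-Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A state of a semi-Markov process is faster than another if it produces every word
within every deadline with at least the same probability. This relation is
undecidable. Pedersen, Fijalkow, Bacci, Larsen and Mardare gave an additive
approximation algorithm for it, which needs a finite time bound and slow residence
times, and which inspects all words up to a length that grows with the bound.

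We determine the complexity of additive approximation, with or without a time bound,
for exponential, piecewise polynomial and Dirac residence times whose rational
parameters are written in binary. If all residence times are exponential, or if the
process is unambiguous, we compute the largest violation of the relation up to an
error $\eps$ in deterministic time polynomial in the size of the input and in
$1/\eps$. For the three families together, the corresponding gap problem, with
$1/\eps$ in unary, is $\coNP$-complete. It is hard for every fixed gap below $1$,
already with one output label and only uniform, or only Dirac, residence times.
\end{abstract}

\section{Introduction}

A semi-Markov process moves between finitely many states, emits a label at each move,
and waits in each state for a random time. When all waiting times are exponential it
is a labelled continuous-time Markov chain. If one such system is to replace another,
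we would like to know that no sequence of outputs becomes less likely to meet its
deadline.

Pedersen, Fijalkow, Bacci, Larsen and Mardare~\cite{PFBLM} formalised this requirement
as the \emph{faster-than} relation. They proved that it is undecidable, that it is
Positivity-hard with a single label, and that it cannot be approximated
multiplicatively. Their positive result for general processes~\cite[Theorem~5]{PFBLM},
restated in~\cite{Ped19}, is an additive approximation algorithm. It requires a finite
time bound $b$ and \emph{slow} residence times, so that long words are unlikely to be
completed by time $b$, and it examines all the shorter words. For exponential
distributions the cut-off length is of order at least $b$ times the largest rate, so
the number of words can be doubly exponential in the size of the input. They also
propose an exact procedure for unambiguous processes, which we do not use. A variant
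of the relation with schedulers is studied in~\cite{PBL}.

Long words cannot simply be ignored. Let $s$ and $s'$ each loop on the same label,
with exponential residence times of rates $1$ and $1+2^{-k}$. After $n$ steps the mean
elapsed times differ by about $2^{-k}n$, whereas their standard deviations are about
$\sqrt n$. The two states thus look alike on words much shorter than $4^k$. On much
longer words there is a deadline that $s'$ meets and $s$ misses, both with probability
close to $1$.

In this paper we study the \emph{lag} of $s$ behind $s'$, which is the supremum of the
amounts by which the inequalities defining the faster-than relation fail. We treat all
the concrete classes of distributions listed in~\cite{PFBLM}: exponential, piecewise
polynomial (including uniform) and Dirac, with rational parameters in binary. The time
bound may be infinite, and slowness is not assumed. Our main result
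(Theorem~\ref{thm:poly}) is a deterministic algorithm that approximates the lag within
$\eps$ in time polynomial in the size of the input, in $1/\eps$, and in a parameter
$\kappa$ measuring how sharply the residence times are peaked. Exponential
distributions have $\kappa<2$ whatever their rates, so for continuous-time Markov
chains this is a fully polynomial additive approximation scheme. For unambiguous
processes we remove the dependence on $\kappa$ (Theorem~\ref{thm:unamb}). Without
either restriction, the gap problem for the lag is $\coNP$-complete when $1/\eps$ is
given in unary (Theorems~\ref{thm:hard} and~\ref{thm:conp}).

The algorithm of~\cite{PFBLM} works for abstract classes of distributions and compares
the lag with a threshold exactly, by calling a decision procedure for the class. Ours
count bit operations and leave a gap of $\eps$. Without a time bound, the exact
comparison is Positivity-hard (Proposition~\ref{prop:precision}).

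Several of our tools have precedents. For untimed chains, Daca, Henzinger,
K\v{r}et\'insk\'y and Petrov~\cite[Lemma~6]{DHKP} showed that likely words are
ultimately periodic, after a prefix that may be exponentially long in the number of
states. De la Higuera and Oncina~\cite{HO} used a polynomial bound on the length of
likely complete strings to search for the most probable one. We obtain a polynomial
bound for likely prefixes, independent of the transition probabilities. Exact questions
about the cost accumulated by a Markov chain are $\mathbf{PP}$-hard~\cite{HK} and lie
in the counting hierarchy~\cite{HKL}. The latter result counts paths with the BEST
theorem, as we do. Repeated squaring of cost distributions appears in~\cite{MHKR}, and
sparsification of intermediate distributions in~\cite{FLL}. The two main new
ingredients are a sparsification whose error does not grow under repeated squaring
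(Lemma~\ref{lem:round}), and a scaling law for completion times that is uniform in the
transition probabilities (Proposition~\ref{prop:dilate}).

\section{Definitions}

A \emph{timing distribution} is a measure $\mu$ on $\R_{\ge0}$ of mass at most $1$.
We abbreviate $\mu([0,t])$ to $\mu(t)$, which is $0$ for $t<0$, and $\mu(\infty)$ is
the total mass. Convolution is denoted by $*$, its powers by $\mu^{*k}$, and the Dirac
distribution at $a$ by $\delta_a$.

\begin{definition}[Semi-Markov process~\cite{PFBLM}]
A \emph{semi-Markov process} $\M=(S,\aout,\Delta,\rho)$ has finite sets $S$ of states
and $\aout$ of labels. Each state $s$ has a subdistribution $\Delta(s)$ on
$S\times\aout$ and a residence-time distribution $\rho(s)$. The timing distribution
$\P(s,w)$ is $\delta_0$ if $w$ is empty, and
\[
\P(s,aw)=\sum_{q\in S}\Delta(s)(q,a)\cdot\bigl(\rho(s)*\P(q,w)\bigr)\enspace.
\]
We put $\P(s,w,t)=\P(s,w)(t)$. The process is \emph{unambiguous} if for all $s$ and
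$a$ at most one $q$ has $\Delta(s)(q,a)>0$.
\end{definition}

\subsection*{Timed Comparisons}

\begin{definition}[Lag]
For $b\in\R_{\ge0}\cup\{\infty\}$, the \emph{lag} of $s$ behind $s'$ is
\[
D_b(s,s')=\sup\{\P(s',w,t)-\P(s,w,t)\mid w\in\aout^*,\ t\in\R_{\ge0},\ t\le b\}\enspace.
\]
\end{definition}

The lag lies in $[0,1]$, and $s$ is faster than $s'$, written $s\preceq s'$, exactly
when $D_\infty(s,s')=0$. The \emph{gap problem} is the following promise problem.
Given $\M,s,s',b$, a rational $\theta\ge0$ and an integer $1/\eps$ in unary, answer YES
if $D_b(s,s')\le\theta$ and NO if $D_b(s,s')\ge\theta+\eps$.

\subsection*{Algorithmic Considerations}

We call a probability distribution \emph{standard} if it is exponential, Dirac, or has
a piecewise polynomial density, with rational parameters. All numbers, including the
transition probabilities and $b$, are written in binary, and polynomials are lists of
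coefficients. We write $|\M|$ for the size of the input, including $b$. All residence
times in this paper are standard. We use three elementary properties of a standard
distribution $\mu$.
\begin{itemize}
\item It is Dirac, or its density is bounded by a number of polynomial bit size.
\item For rational $t$, both $\mu(t)$ and $\int_0^t\mu(x)\,\mathrm{d}x$ can be computed
to $j$ bits in time polynomial in $j$ and the sizes of $\mu$ and $t$.
\item Its first four moments are rationals of polynomial size.
\end{itemize}

\begin{definition}[Sharpness]
If $\mu$ has density $f$, its \emph{sharpness} is
\[
\|f\|_\infty\cdot\Bigl(\int x^3f(x)\,\mathrm{d}x\Bigr)^{1/3}\enspace.
\]
The sharpness of $\delta_0$ is $1$, and that of $\delta_a$ for $a>0$ is $\infty$.
\end{definition}

Sharpness does not depend on the unit of time. It equals $6^{1/3}$ for every
exponential distribution, and it is at most $a'/(a'-a)$ for the uniform distribution
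on $[a,a']$.

We compare distributions, and random variables through their laws, by
$\dist(\mu,\nu)=\sup_t|\mu(t)-\nu(t)|$. We also use the concentration function
$Q(\mu,\lambda)=\sup_x\mu([x,x+\lambda])$. For probability distributions, and for
possibly dependent random variables $X$ and $Z$,
\begin{align}
\dist(\mu*\mu',\nu*\nu')&\le\dist(\mu,\nu)+\dist(\mu',\nu')\enspace,\label{eq:sub}\\
\dist(X,X+Z)&\le\Pr(|Z|>\lambda)+Q(X,\lambda)\enspace.\label{eq:pert}
\end{align}
All constants hidden by $O(\cdot)$ are absolute.

\section{Hardness Results}

We begin with lower bounds, which explain the form of the algorithms that follow. We
use the PCP theorem~\cite{AS,ALMSS} in this form. For every rational $\eta>0$ there is
a constant $q$ and a polynomial-time map from Boolean formulas to lists of Boolean
constraints on at most $q$ variables each. Satisfiable formulas give satisfiable
lists. For unsatisfiable formulas, no assignment satisfies more than a fraction $\eta$
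of the list. The encoding of assignments by residues modulo primes is due to
Stockmeyer and Meyer~\cite{SM}.

\begin{theorem}\label{thm:hard}
Fix $0<\eps<1$. It is $\coNP$-hard to distinguish $s\preceq s'$ from
$D_b(s,s')\ge\eps$, both when $b=\infty$ and when $b$ is a finite part of the input.
This holds for processes with one label whose residence times are all in
$\{\delta_1,\delta_2,\delta_3\}$, or are all uniform.
\end{theorem}

\begin{proof}
Fix a positive rational $\eta\le1-\eps$ and take a list of constraints on the variables
$x_1,\dots,x_v$. Let $p_1,\dots,p_v$ be the first $v$ primes and $\Pi$ their product.
An integer $n$ encodes the assignment in which $x_i$ is true if and only if $p_i$
divides $n$. Every assignment is encoded by some $n\in[2,\Pi+1]$. Let $f_j(n)$ be $0$
if this assignment satisfies the $j$th constraint, and $1$ otherwise. The function
$f_j$ has a period $L_j\le p_v^q$, which is polynomial.

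The state $s'$ waits for time $2$ and moves to a state $e_j$, with $j$ uniformly
random. The state $e_j$ waits for time $2+f_j(2)$ and enters a cycle
$\mathbb{Z}/L_j\mathbb{Z}$ at position $2$. Position $i$ waits for time
$2+f_j(i+1)-f_j(i)$ and moves to $i+1$. Hence $n\ge2$ steps from $s'$ take time
$2n+f_j(n)$.

The state $s$ waits for time $2$. With probability $\eta$ it then moves to a looping
state of residence time $2$. Otherwise it reaches that loop through one state of
residence time $3$. Hence $n\ge2$ steps from $s$ take time $2n$ with probability
$\eta$, and time $2n+1$ otherwise.

Let $w$ be the word of length $n$, and $\mathrm{val}(n)$ the fraction of constraints
satisfied by $n$. Then $\P(s',w,t)-\P(s,w,t)$ equals $\mathrm{val}(n)-\eta$ if $n\ge2$
and $t\in[2n,2n+1)$, and is $0$ otherwise. An unsatisfiable formula thus gives
$s\preceq s'$. A satisfiable one gives $D_b(s,s')\ge1-\eta$ for all $b\ge2\Pi+3$.

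For the uniform case, replace each $\delta_a$ by the uniform distribution on
$[a,a+1/(2\Pi+2)]$. This convolves $\P(s,w)$ and $\P(s',w)$ with the same distribution,
so it preserves $s\preceq s'$. For $n\le\Pi+1$ the added delay is at most $1/2$, so the
difference at $t=2n+1/2$ is unchanged.
\qed
\end{proof}

Consequently, unless $\mathbf{P}=\mathbf{NP}$, no polynomial-time algorithm
approximates the lag within a constant smaller than $1/2$. The error $1/2$ is achieved
by always answering $1/2$. The next proposition limits the precision that we can hope
for. Its first part adapts a well-known encoding of clauses in hidden Markov
models~\cite{LP}.

\begin{proposition}\label{prop:precision}
Suppose that $b=\infty$ and all residence times are exponential of rate~$1$. The gap
problem with $1/\eps$ written in binary is $\coNP$-hard, and deciding whether
$D_\infty(s,s')\le1/2$ is Positivity-hard.
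\end{proposition}

\begin{proof}
As all residence times agree, the lag is the supremum of
$\P(s',w,\infty)-\P(s,w,\infty)$ over all words $w$.

Take a CNF formula with $v$ variables and $m$ clauses. From $s'$, choose a clause
uniformly, emit $v$ uniform bits, and then emit $\#$ if the bits satisfy the clause.
From $s$, emit $v$ uniform bits and then $\#$ with probability $1-1/m$. The lag is
$2^{-v}/m$ if the formula is satisfiable, and $0$ otherwise.

For the second claim, deciding $r\preceq r'$ is Positivity-hard for such processes
with one label~\cite[Lemma~2 and Theorem~2]{PFBLM}. Add a state $s$ with
$\Delta(s)=\frac12\Delta(r)$. Add a state $s'$ that follows $\Delta(r')$ with
probability $\frac12$, and otherwise enters a state that loops forever. For non-empty
$w$, the difference above is $\frac12(1+\P(r',w,\infty)-\P(r,w,\infty))$. So
$D_\infty(s,s')\le1/2$ if and only if $r\preceq r'$.
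\qed
\end{proof}

\section{Additive Approximation in $\coNP$}

We now prove the upper bound that matches Theorem~\ref{thm:hard}.

\begin{theorem}\label{thm:conp}
Over semi-Markov processes with standard residence times, the gap problem is in
$\coNP$, for finite and infinite time bounds. It is therefore $\coNP$-complete.
\end{theorem}

The theorem follows from three propositions, on which the later algorithms also rely.
From now on $\eta\le1/2$ is the inverse of an integer, and ``polynomial'' means
polynomial in $|\M|$ and $1/\eta$. A number is \emph{exponential} if it is at most $2$
raised to such a polynomial.

\begin{proposition}\label{prop:unary}
One can compute in polynomial time a list of processes with one label, each with a
pair of states, whose largest lag lies in $[D_b(s,s')-\eta,\,D_b(s,s')]$ (the maximum
of an empty list being $0$). They use only residence times of $\M$, and they are
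unambiguous if $\M$ is.
\end{proposition}

For a process with one label, we send all missing probability to a new absorbing state
$\bot$ with residence time $\delta_0$. This gives a Markov chain $X_0,X_1,\dots$ with
$N$ states and stochastic matrix $P$. Let $Y_j$ be the time spent in $X_j$, and
$T_n=Y_0+\dots+Y_{n-1}$. Define
\[
F_x(n,t)=\Pr\nolimits_x(X_n\ne\bot,\ T_n\le t)\enspace,\qquad
D(n)=\sup_{0\le t\le b}\bigl(F_{s'}(n,t)-F_s(n,t)\bigr)\enspace.
\]
Then $D_b(s,s')=\sup_nD(n)$.

\begin{proposition}\label{prop:cutoff}
For a process with one label there is an exponential number $n_*$, computable in
polynomial time, such that $D_b(s,s')\le\max_{n\le n_*}D(n)+O(\eta)$.
\end{proposition}

\begin{proposition}\label{prop:eval}
For a process with one label, a state $x$ and a length $n$, one can compute a finitely
supported timing distribution $\mu$ with $\sup_t|\mu(t)-F_x(n,t)|\le\eta$, in time
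polynomial in $|\M|$, $1/\eta$ and $\log n$. Hence $D(n)$ can be approximated within
$2\eta$ in such time.
\end{proposition}

To deduce Theorem~\ref{thm:conp}, take for $\eta$ a sufficiently small constant
multiple of $\eps$. A certificate for NO consists of a process in the list and a length
$n\le n_*$, in binary, for which the computed value of $D(n)$ exceeds $\theta+\eps/2$.
Every NO instance has a certificate and no YES instance has one.

\subsection*{Likely Words}

Call $w$ \emph{likely} if $\P(s',w,\infty)\ge\eta$. Any other word contributes less
than $\eta$ to the lag.

\begin{lemma}\label{lem:lasso}
Let $L=\lfloor|S|/\eta\rfloor$. Every non-empty likely word $w$ is a prefix of some
$uv^\omega$, where $v$ is non-empty, $uv$ is a prefix of $w$, and $|uv|\le L$.
\end{lemma}

\begin{proof}
If $|w|\le L$, take $v=w$. Otherwise, for $0\le i\le L$, let $w_i$ be $w$ without its
first $i$ letters. By the Markov property, $\sum_p\P(p,w_i,\infty)\ge\eta$. If none of
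these suffixes were a prefix of another, they would describe disjoint events, so
$\sum_i\P(p,w_i,\infty)\le1$ for each $p$. This would give $(L+1)\eta\le|S|$, which is
false. So $w_j$ is a prefix of $w_i$ for some $i<j$. Write $w=uw_i$ and $w_i=vw_j$.
Since $w_j$ is a prefix of $vw_j$, it is a prefix of $v^\omega$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:unary}]
Likely words are closed under prefixes, and there are at most $1/\eta$ of each length.
Breadth-first search therefore lists those of length at most $L$ in polynomial time.
For each factorisation $uv$ of such a word with $v$ non-empty, form a process with
states $(p,i)$, where $p\in S$ and $0\le i<|uv|$. The state $(p,i)$ has residence time
$\rho(p)$. It moves to $(q,i^+)$ with probability $\Delta(p)(q,a)$, where $a$ is letter
$i+1$ of $uv$, and $i^+$ is $i+1$ if $i+1<|uv|$ and $|u|$ otherwise. The lag of $(s,0)$
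behind $(s',0)$ is the lag of $s$ behind $s'$ restricted to prefixes of $uv^\omega$. By
Lemma~\ref{lem:lasso}, these prefixes cover all non-empty likely words.
\qed
\end{proof}

\subsection*{Long Words}

Let $\Phi$ be the standard normal distribution function. We use the martingale central
limit theorem in the form of Heyde and Brown~\cite{HB} and Haeusler~\cite{Hae}: if
$\xi_1,\dots,\xi_k$ are martingale differences for a filtration $(\mathcal{F}_j)$, then
\begin{equation}\label{eq:mclt}
\dist\Bigl(\sum_j\xi_j,\Phi\Bigr)^5=
O\Bigl(\sum_j\E\,\xi_j^4+\E\Bigl(\sum_j\E[\xi_j^2\mid\mathcal{F}_{j-1}]-1\Bigr)^2\Bigr)\enspace.
\end{equation}

\begin{proof}[of Proposition~\ref{prop:cutoff}]
We describe $F_x(n,t)$ for large $n$, and then move $(n,t)$ to a pair of exponential
length with almost the same description. No choice below depends on the initial
state~$x$.

Let $C$ range over the bottom strongly connected components other than $\{\bot\}$. Let
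$\pi_C$ be the stationary distribution of $C$, let $m(p)$ be the mean of $\rho(p)$, and
put $d_C=\sum_p\pi_C(p)m(p)$. Solve $g-Pg=m-d_C$ on each $C$, and put $g=0$ elsewhere.
While the chain is in $C$, the variables
\[
\xi_j=Y_j-d_C+g(X_{j+1})-g(X_j)
\]
are martingale differences. Let $v(p)=\E[\xi_j^2\mid X_j=p]$ and
$\sigma_C^2=\sum_p\pi_C(p)v(p)$, and solve $h-Ph=v-\sigma_C^2$ on $C$. The solutions can
be chosen so that $d_C$, $\sigma_C^2$ and the values of $g$ and $h$ are rationals of
polynomial size. In particular, every non-zero $\sigma_C$, $d_C$ or $|d_C-d_{C'}|$ has
an exponential inverse.

Choose an exponential $n_1$ such that $X_{n_1}$ is in a bottom component with
probability at least $1-\eta$. On the event $E_C=\{X_{n_1}\in C\}$ we have
\[
T_{n_1+k}=d_Ck+M_k+Z_k\enspace,
\]
where $M_k=\xi_{n_1}+\dots+\xi_{n_1+k-1}$ and $Z_k=T_{n_1}+g(X_{n_1})-g(X_{n_1+k})$. By
Markov's inequality there is an exponential $U$ with $\Pr(|Z_k|\ge U)\le\eta$ for all
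$k$. If $b$ is finite, we also take $U\ge b$.

Suppose $\sigma_C>0$. A sum of $k$ consecutive terms $v(X_j)-\sigma_C^2$ is a martingale
with increments at most $2\|h\|_\infty$, plus a term at most $2\|h\|_\infty$. Its second
moment is therefore $O(k\|h\|_\infty^2)$. The fourth moments of the $\xi_j$ are
exponential. By~\eqref{eq:mclt}, there is an exponential $k_0$ such that for $k\ge k_0$,
conditionally on $E_C$, the law of $M_k/(\sigma_C\sqrt k)$ is within $\eta$ of $\Phi$.
We enlarge $k_0$ so that $U/(\sigma_C\sqrt{k_0})\le\eta$.

Suppose $\sigma_C=0$. Then $M_k=0$ almost surely on $E_C$. Put
\[
H_{C,k}(y)=\Pr(E_C,\ |Z_k|<U,\ Z_k\le y)\enspace.
\]
This function is constant on $(-\infty,-U]$ and on $[U,\infty)$. If $C$ has period
$\ell$, then by Wielandt's bound on primitive matrices, all entries of $P^{\ell N^2}$
within a cyclic class are at least $p_{\min}^{N^3}$, where $p_{\min}$ is the least
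positive entry of $P$. So $P^\ell$ mixes on each cyclic class in exponential time.
Given $X_{n_1}$, the later states are independent of $T_{n_1}$. After enlarging $k_0$,
we thus have
\begin{equation}\label{eq:H}
|H_{C,k}-H_{C,k'}|\le\eta\Pr(E_C)\quad
\text{for all }k,k'\ge k_0\text{ with }k\equiv k'\ (\mathrm{mod}\ N!)\enspace.
\end{equation}

Combining the two cases, for $k\ge k_0$ and all $t$ we obtain
\begin{equation}\label{eq:profile}
F_x(n_1+k,t)=\sum_{\sigma_C>0}\Pr(E_C)\,\Phi\Bigl(\frac{t-d_Ck}{\sigma_C\sqrt k}\Bigr)
+\sum_{\sigma_C=0}H_{C,k}(t-d_Ck)+O(\eta)\enspace.
\end{equation}
Choose an exponential $V\ge U$ with $\Phi(-V/\sigma_C)\le\eta$ whenever $\sigma_C>0$.
For $d$ equal to $0$ or to some $d_C$, define the window
$I_d(k)=[dk-V\sqrt k,\,dk+V\sqrt k]$. Enlarge $k_0$ once more, so that these windows are
pairwise disjoint for $k\ge k_0$.

Let $k\ge k_0+N!$ and $0\le t\le b$. Take $k'\in[k_0,k_0+N!)$ congruent to $k$ modulo
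$N!$. If $t$ lies in no window for $k$, choose $t'$ in the corresponding component of
the complement of the windows for $k'$. If $t=dk+y\in I_d(k)$, put $t'=dk'+y'$, where
$y'$ has the sign of $y$ and
\[
|y'|=\max\bigl\{\min\{|y|,U\},\ |y|\sqrt{k'/k}\bigr\}\enspace.
\]
In this case $t'\in I_d(k')$ and $|y'/\sqrt{k'}-y/\sqrt k|\le U/\sqrt{k'}$. Moreover,
either $y'=y$, or $y$ and $y'$ lie on the same side of $(-U,U)$. In both cases $t'\ge0$,
and $t$ and $t'$ lie on the same side of each window that does not contain them.
Using~\eqref{eq:H}, the term of $C$ in~\eqref{eq:profile} changes by $O(\eta\Pr(E_C))$
when $(k,t)$ is replaced by $(k',t')$. If $b$ is finite then $t\le U$, so $t'=t\le b$.
Hence $D(n_1+k)\le D(n_1+k')+O(\eta)$, and any $n_*\ge n_1+k_0+N!$ will do.
\qed
\end{proof}

\subsection*{Evaluating a Long Word}

We would like to compute $F_x(n,\cdot)$ by repeated squaring, simplifying the
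distributions as we go. The difficulty is that squaring may double the distance between
two distributions. We therefore need a simplification that is accurate for all
convolution powers at once. We analyse it by separating the centre of a distribution
from its tails, an idea that goes back to Kolmogorov~\cite{Kol}.

We rely on Esseen's inequality~\cite{Ess}: if $X,X'$ are independent with law $\mu$ and
$\lambda>0$, then
\begin{equation}\label{eq:esseen}
Q(\mu^{*k},\lambda)=O\Bigl(\lambda\,\bigl(k\,\E\min\{|X-X'|,\lambda\}^2\bigr)^{-1/2}\Bigr)\enspace.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $\mu$ be a probability distribution, let $R\ge1$, and let $a<a'$ be such that
$\mu([0,a])$ and $\mu([a',\infty))$ are at least $R/k$. Write $\bar X$ for the point of
$[a,a']$ nearest to $X$, and put $v=\E(\bar X-\bar X')^2$ and $\lambda=\sqrt{kv/R}$.
Then $\lambda\ge a'-a$ and $Q(\mu^{*k},\lambda)=O(R^{-1/2})$.
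\end{lemma}

\begin{proof}
With $e=\E\bar X$, we have
\[
v=2\,\mathrm{Var}\,\bar X\ge\frac{2R}{k}\bigl((e-a)^2+(a'-e)^2\bigr)\ge\frac Rk(a'-a)^2\enspace.
\]
So $\lambda\ge a'-a$, and therefore $\min\{|X-X'|,\lambda\}\ge|\bar X-\bar X'|$. Now
apply~\eqref{eq:esseen}.
\qed
\end{proof}

Let $0<\gamma\le1$ and $n\ge1$. A set $G=\{0=x_0<\dots<x_r\}$ is a
\emph{$(\gamma,n)$-grid} for a probability distribution $\mu$ if
$\mu((x_r,\infty))\le\gamma/n$ and every \emph{cell} $(x_i,x_{i+1})$ satisfies
\begin{equation}\label{eq:grid}
\mu((x_i,x_{i+1}))\le\gamma\max\{1/n,\ \ell_ir_i\}\enspace,
\end{equation}
where $\ell_i=\mu([0,x_i])$ and $r_i=\mu([x_{i+1},\infty))$. We obtain $\mu_G$ from $\mu$
by rounding. A point in a cell moves to one of the two ends of the cell, at random, so
that its expected displacement is $0$. Points beyond $x_r$ move to $x_r$.

\begin{lemma}\label{lem:round}
If $G$ is a $(\gamma,n)$-grid for $\mu$, then
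$\dist(\mu^{*k},\mu_G^{*k})=O(\gamma^{1/3})$ for all $k\le n$.
\end{lemma}

\begin{proof}
Fix $k\ge1$ and put $R=\gamma^{-2/3}$. Call a cell \emph{inner} if $\ell_i$ and $r_i$ are
both at least $R/k$. Let $\nu$ be obtained from $\mu$ by rounding only the inner cells.
Every other cell has mass at most $\gamma R/k$, and so does $(x_r,\infty)$. Hence
$\dist(\nu,\mu_G)\le\gamma R/k$, and $\dist(\nu^{*k},\mu_G^{*k})\le\gamma R$
by~\eqref{eq:sub}. If there is no inner cell, we are done.

Otherwise the inner cells are consecutive and span an interval $[a,a']$ to which
Lemma~\ref{lem:conc} applies. Let $w_i$ be their widths. We have
$\sum_iw_i^2/n\le(a'-a)^2/k\le v$. The inner cells between $X$ and $X'$ have total width
at most $|\bar X-\bar X'|$, so also $\sum_iw_i^2\ell_ir_i\le v$. By~\eqref{eq:grid}, the
displacement that turns $\mu$ into $\nu$ has mean $0$ and variance at most $2\gamma v$.
By Chebyshev's inequality, the sum of $k$ independent displacements exceeds $\lambda$ in
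absolute value with probability at most $2\gamma kv/\lambda^2=2\gamma R$.
Now~\eqref{eq:pert} gives $\dist(\mu^{*k},\nu^{*k})\le2\gamma R+O(R^{-1/2})$, and
$\gamma R=R^{-1/2}=\gamma^{1/3}$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:eval}]
Assume $n\ge1$, and let $1/\gamma$ be an integer to be fixed below.

\emph{Computing grids.} Choose a rational unit $\tau$ of polynomial size such that every
Dirac parameter is a multiple of $\tau$, and every density of $\M$ gives mass at most
$\gamma/(2n)$ to intervals of length $\tau$. Choose a polynomial $J$ such that every
residence time gives mass at most $\gamma/n$ to $(2^J\tau,\infty)$.

Let $\mu$ be a residence time, or an explicitly given distribution on the multiples of
$\tau$ in $[0,2^J\tau]$. Starting from the cell $(0,2^J\tau)$, estimate the left side
of~\eqref{eq:grid} minus the right side within $\gamma/(4n)$. If the estimate exceeds
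$-\gamma/(4n)$, bisect the cell and recurse. The final cells satisfy~\eqref{eq:grid}. A
bisected cell has mass greater than $\frac\gamma2\max\{1/n,\ell_ir_i\}$, so cells of
width $\tau$ are never bisected.

Consider the cells bisected at one depth. At most one has mass above $1/2$. The others
have $\max\{\ell_i,r_i\}\ge1/4$, hence mass above $\frac\gamma8\min\{\ell_i,r_i\}$. Read
those with $\ell_i\le r_i$ from left to right. After the first, $\ell_i$ is at least
$\gamma/(2n)$, and it grows by a factor of at least $1+\gamma/8$ each time. The case
$r_i<\ell_i$ is symmetric. So the grid has $O(J\gamma^{-1}\log(2n/\gamma))$ points.
Finally, $\mu_G(x_i)$ is the average of $\mu(t)$ over $t\in[x_i,x_{i+1}]$ for $i<r$, so
we can compute $\mu_G$ to any polynomial number of bits.

\emph{Simplifying kernels.} A \emph{kernel} is an $N\times N$ matrix of timing
distributions in which each row has total mass $1$. Kernels are multiplied using
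convolution. If $A[p,q]=P_{pq}\,\rho(p)$, then
$F_x(n,t)=\sum_{q\ne\bot}A^n[x,q](t)$.

Given a kernel $B$, define $B^\flat$ in two stages. First, write each non-zero entry as
$c\mu$ with $\mu$ a probability distribution, and replace it by $c\mu_G$ for a grid $G$
computed as above. Second, round all masses to a fixed polynomial number of bits,
keeping the row sums equal to $1$ and changing each row by at most $\gamma/n$ in total
variation.

Suppose that we replace at most $n$ factors $B$ by $B^\flat$ in a product of kernels. We
claim that the sum of the entries $[x,q](t)$ over $q\ne\bot$ changes by
$O(N^2\gamma^{1/3})$. The first stage does not change the law of the sequence of states.
Conditionally on that sequence, the total time is a convolution in which each normalised
entry of $B$ is replaced at most $n$ times. So~\eqref{eq:sub} and Lemma~\ref{lem:round}
give the bound. The second stage costs at most $\gamma$, by coupling the steps one at a
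time.

\emph{Repeated squaring.} Put $n_i=\lfloor n/2^i\rfloor$, $A_0=A^\flat$ and
$A_{i+1}=(A_i^2)^\flat$. Let $B_0$ be the identity kernel, and let $B_{i+1}$ be
$(B_iA_i)^\flat$ if $n_i$ is odd and $B_i$ otherwise. Passing from $A^n$ to
$B_0A_0^{n_0}$ is one replacement as in the claim. Passing from $B_iA_i^{n_i}$ to
$B_{i+1}A_{i+1}^{n_{i+1}}$ takes at most two. When $n_i=0$ we output
$\sum_{q\ne\bot}B_i[x,q]$. The total error is $O(N^2\gamma^{1/3}\log(2n))$, which is at
most $\eta$ for a polynomial choice of $1/\gamma$. All atoms remain multiples of $\tau$,
and it suffices to increase $J$ by one in each round. All kernels therefore have
polynomial size.

To approximate $D(n)$, compare the outputs for $s$ and $s'$ at $0$ and at their atoms in
$[0,b]$.
\qed
\end{proof}

\section{Additive Approximation in Polynomial Time}

The only nondeterministic choice that matters in the previous section is the length $n$.
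We show next that polynomially many lengths suffice when the sharpness is bounded.

\begin{theorem}\label{thm:poly}
There is a deterministic algorithm which, given a semi-Markov process $\M$ with standard
residence times, an integer $\kappa$ bounding their sharpness, states $s,s'$, a finite or
infinite time bound $b$ and $\eps>0$, computes $D_b(s,s')$ within $\eps$ in time
polynomial in $|\M|$, $\kappa$ and $1/\eps$. In particular, if every residence time is
exponential or $\delta_0$, the running time is polynomial in $|\M|$ and $1/\eps$.
\end{theorem}

The theorem rests on a scaling law: stretching the length and the deadline by the same
factor close to $1$ hardly changes the probability. No mixing assumption is made, and
the bound does not involve the transition probabilities.

\begin{proposition}\label{prop:dilate}
Consider a process with one label and residence times of sharpness at most $\kappa$. Let
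$z,n,n'$ be integers with $z\ge\max\{N,\kappa,\ln(2n)\}$ and
$z^{36}\le n\le n'\le(1+z^{-22})n$. Then, for all $x$ and $t$,
\[
F_x\bigl(n',\tfrac{n'}{n}t\bigr)=F_x(n,t)+O(1/z)\enspace.
\]
\end{proposition}

Let us first derive the algorithm. Take for $\eta$ a small constant multiple of $\eps$.
By Propositions~\ref{prop:unary} and~\ref{prop:cutoff}, it is enough to approximate
$\max_{n\le n_*}D(n)$ for a process with one label.
\begin{enumerate}
\item Let $z=\lceil\max\{N,\kappa,1/\eta,\ln(2n_*)\}\rceil$.
\item List all lengths up to $z^{36}$. Continue the list by iterating
$n\mapsto\lfloor(1+z^{-22})n\rfloor$ until $n_*$ is exceeded. This adds $O(z^{23})$
lengths.
\item Approximate $D(n)$ for each listed $n$ by Proposition~\ref{prop:eval}, and return
the largest value.
\end{enumerate}
If $n'\le n_*$ is not listed, let $n$ be the largest listed length below it. Then
$D(n')\le D(n)+O(\eta)$ by Proposition~\ref{prop:dilate}, since multiplying a deadline
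by $n/n'$ keeps it below $b$. This proves Theorem~\ref{thm:poly}.

We prepare the proof of the proposition with two lemmas.

\begin{lemma}\label{lem:scale}
Let $S_k$ be a sum of $k$ independent variables with a common law of sharpness at most
$\kappa$, where $\kappa\ge1$. Let $c=1+\alpha$ with $0\le\alpha\le1$.
\begin{itemize}
\item[(a)] If $k\ge1$, $k'\ge k/2$, $E\ge1$ and $|k'-ck|\le E$, then
$\dist(cS_k,S_{k'})=O(\alpha+\kappa^3E/\sqrt k)$.
\item[(b)] For all $k$ we have $\dist(cS_k,S_k)\le\sqrt{\alpha\kappa k}$.
\end{itemize}
\end{lemma}

\begin{proof}
Both claims are trivial for $\delta_0$. Otherwise let the law have density $f$, mean $m$,
variance $\sigma^2$ and third moment $\beta^3$. Every density satisfies
$\sigma^2\ge1/(12\|f\|_\infty^2)$, so $m\le\beta\le4\kappa\sigma$.

By the Berry--Esseen theorem, $cS_k$ and $S_{k'}$ are within $O(\kappa^3/\sqrt k)$ of the
normal laws with the same means and variances. These means differ by
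$O(\kappa E/\sqrt k)$ standard deviations, and the ratio of the variances is
$k'/(c^2k)=1+O(\alpha+E/k)$. This gives~(a).

For~(b), let $k\ge1$ and $u>0$. The density of $S_k$ is at most $\|f\|_\infty$ and its
mean is at most $k\beta$. So $\Pr(u<S_k\le cu)$ is at most both $\alpha u\|f\|_\infty$
and $k\beta/u$, hence at most their geometric mean.
\qed
\end{proof}

The first half of the next proof adapts an argument of Norris, Peres and
Zhai~\cite[Proposition~1.1]{NPZ} from first visits to early visits.

\begin{lemma}\label{lem:step}
If all residence times have sharpness at most $\kappa$ and $z\ge\max\{N,\kappa\}$, then
$F_x(j+1,t)=F_x(j,t)+O(z^3j^{-1/4})$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Put $h=\lceil\sqrt j\rceil$. Call step $i$ \emph{early} if $X_i$ occurs fewer than $h$
times among $X_0,\dots,X_{i-1}$, and let $f_i(x)$ be the probability of this event. A
path has at most $Nh$ early steps, so $\sum_if_i(p)\le Nh$ for every $p$. An early step
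stays early when a prefix of the path is deleted, so $f_j(x)\le\sum_pf_i(p)$ for all
$i\le j$. Summing over $i$ gives $f_j(x)\le N^2h/j$, and likewise for $f_{j+1}(x)$.

Now condition on a sequence $X_0,\dots,X_{j+1}$ in which neither $j$ nor $j+1$ is early.
Then $X_j=\bot$ if and only if $X_{j+1}=\bot$. The laws of $T_j$ and $T_{j+1}$ differ
only in that a factor $\rho(X_j)^{*k}$ with $k\ge h$ becomes $\rho(X_j)^{*(k+1)}$. By
Lemma~\ref{lem:scale}(a) with $c=1$, their distance is $O(\kappa^3/\sqrt h)$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:dilate}]
We may assume that $z$ exceeds any given absolute constant. Put $c=n'/n=1+\alpha$, so
that $\alpha\le z^{-22}$. We group paths by how often they use each transition. We then
map typical groups of length about $n$ injectively to groups of length about $n'$,
almost preserving their probabilities.

\emph{Step 1: transition counts.} For a matrix $K$ of natural numbers indexed by edges
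$(p,q)$, put $K_p=\sum_qK_{pq}$ and $|K|=\sum_pK_p$. Let $\pr(K)$ be the probability that
the first $|K|$ steps from $x$ use each edge $(p,q)$ exactly $K_{pq}$ times. Then
\[
F_x(j,t)=\sum_{|K|=j}\pr(K)\,\phi(K,t)\enspace,
\]
where $\phi(K,t)$ is $0$ if $K$ uses an edge into $\bot$, and otherwise is the value at
$t$ of the convolution of all the $\rho(p)^{*K_p}$.

Suppose that $K$ is a unit flow from $x$ to some state $y$, that is,
$K_p-\sum_qK_{qp}=\mathbf{1}_{p=x}-\mathbf{1}_{p=y}$ for all $p$. By the BEST theorem, or
Whittle's formula~\cite{Whi},
\[
\pr(K)=\frac{\prod_pK_p!}{\prod_{p,q}K_{pq}!}\cdot
\Bigl(\sum_T\prod_{(p,q)\in T}\frac{K_{pq}}{K_p}\Bigr)\cdot\prod_{p,q}P_{pq}^{K_{pq}}\enspace,
\]
where $T$ ranges over the trees directed towards $y$ that span
$\{y\}\cup\{p\mid K_p>0\}$. Let $\pr(K)>0$, and write $k!=(k/\mathrm{e})^k\psi(k)$ with
$\psi(0)=1$. The formula becomes
\begin{equation}\label{eq:gibbs}
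\pr(K)=\Psi(K)\,\mathrm{e}^{-I(K)}\enspace,\quad
I(K)=\sum_{e:\,K_e>0}K_eu_e\enspace,\quad
u_{pq}=\ln\frac{K_{pq}}{K_pP_{pq}}\enspace,
\end{equation}
where $\Psi(K)$ is $\prod_p\psi(K_p)/\prod_e\psi(K_e)$ times the sum over trees. Note
that $\Psi(K)\le1$, because it is the value of $\pr(K)$ in a chain with
$P_{pq}=K_{pq}/K_p$. As a function of the positive entries of $K$, the quantity $I$ is
homogeneous of degree one, and $\partial I/\partial K_e=u_e$. Since
$\sum_eK_e\mathrm{e}^{-u_e}\le|K|$, we also have
\begin{equation}\label{eq:entropy}
\sum_{e:\,K_e>0}K_e\,(u_e-1+\mathrm{e}^{-u_e})\le I(K)\enspace,
\end{equation}
and every term on the left is non-negative.

\emph{Step 2: typical counts.} Put $W=z^5$ and $E=2z^2$. Let $\omega(K)=\pr(K)/W$ for
$n\le|K|<n+W$. This is a probability distribution on at most
$(2n)^{N^2}\le\mathrm{e}^{z^3}$ matrices. By~\eqref{eq:gibbs}, those with $I(K)>2z^3$
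have total mass at most $\mathrm{e}^{-z^3}$.

The $z^3$ intervals $[h,h+E)$ with $h=z^{16}+iE$ and $0\le i<z^3$ are disjoint, and $K$
has at most $z^2$ entries. So we can fix one such $h\le2z^{16}$ for which $K$ has an
entry in $[h,h+E)$ with probability at most $1/z$. Call $K$ \emph{typical} if
$\omega(K)>0$, $I(K)\le2z^3$, and no entry of $K$ lies in $[h,h+E)$. The typical
matrices have mass $1-O(1/z)$.

\emph{Step 3: the injection.} Let $K$ be typical. Call an edge $e$ \emph{heavy} if
$K_e\ge h$ and \emph{light} otherwise. View the set $H$ of heavy edges as an undirected
multigraph, and fix a spanning forest $\mathcal{T}$ of it that depends only on $H$. For
$e\in H\setminus\mathcal{T}$, let $\chi_e$ be the circulation around the fundamental
cycle of $e$. It is $1$ on $e$, it is $0$ or $\pm1$ on $\mathcal{T}$, and it is $0$
elsewhere. Define
\[
K'=K+\sum_{e\in H\setminus\mathcal{T}}\lfloor\alpha K_e\rfloor\,\chi_e\enspace.
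\]
Light entries are unchanged, so $|K'_e-cK_e|\le\alpha h\le2z^{-6}$ for light $e$.

For heavy edges, let $K^H$ be the restriction of $K$ to $H$, and consider
$K^\circ=K^H-\sum_{e\in H\setminus\mathcal{T}}K_e\chi_e$. This flow is supported on the
forest. Its value on a forest edge is thus, up to sign, the net flow of $K^H$ out of one
of the two subtrees which that edge joins. The net flow of $K$ out of any set of states
is $0$ or $\pm1$, and the light edges carry at most $N^2h$ in total. Hence
$|K^\circ_f|\le1+N^2h$ for every edge $f$. For heavy $f$ we obtain
\[
|K'_f-cK_f|=\Bigl|\sum_e(\lfloor\alpha K_e\rfloor-\alpha K_e)\chi_e(f)-\alpha K^\circ_f\Bigr|
\le N^2+\alpha(1+N^2h)\le E\enspace.
\]
Heavy entries of $K$ are at least $h+E$, so they stay at least $h$. Therefore $K'$ is a
unit flow from $x$ to the same state $y$, with the same support and the same heavy edges
as $K$.

The map $K\mapsto K'$ is injective on typical matrices. Indeed, $K'$ determines $H$ and
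$\mathcal{T}$. For $e\in H\setminus\mathcal{T}$, the entry $K'_e=\lfloor cK_e\rfloor$
determines $K_e$ because $c\ge1$. These values in turn determine $K'-K$.

\emph{Step 4: probabilities.} Each positive entry of $K$, and hence each row sum, changes
by a factor $1+O(\alpha+E/h)=1+O(z^{-14})$. For $k\ge1$ we have
$0\le\ln\psi(k+1)-\ln\psi(k)\le1/(2k)$. It follows that $\ln\Psi$ changes by
$O(z^{-12})$.

By~\eqref{eq:entropy}, $|u_e|=O(z^3)$ on the light edges of the support, and
$|u_e|=O(\sqrt{z^3/h})=O(z^{-6})$ on the heavy edges. These bounds persist along the
segment from $cK$ to $K'$, where each $u_e$ varies by $O(z^{-14})$. By homogeneity and
the mean value theorem,
\[
|I(K')-I(K)|\le\alpha I(K)+z^2\cdot2z^{-6}\cdot O(z^3)+z^2\cdot E\cdot O(z^{-6})=O(1/z)\enspace.
\]
Hence $\pr(K')=(1+O(1/z))\,\pr(K)$.

\emph{Step 5: times.} We compare, for each state $p$, the law $\rho(p)^{*K_p}$ stretched
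by $c$ with the law $\rho(p)^{*K'_p}$. If row $p$ contains a heavy edge, then
$K_p\ge z^{16}$ and $|K'_p-cK_p|\le2z^3$, so the distance is $O(z^{-2})$ by
Lemma~\ref{lem:scale}(a). Otherwise $K'_p=K_p\le2z^{17}$, and the distance is $O(z^{-2})$
by Lemma~\ref{lem:scale}(b). As $K$ and $K'$ have the same support, \eqref{eq:sub} gives
$\phi(K',ct)=\phi(K,t)+O(1/z)$.

\emph{Step 6: averaging.} The length $|K'|$ is within $z^2E=2z^4$ of $c|K|$. It thus
belongs to the set $\mathcal{J}$ of integers in $[n'-2z^4,\,n'+W+2z^4]$, and
$|\mathcal{J}|=(1+O(1/z))W$. Let $\omega'=\pr/|\mathcal{J}|$ be the probability
distribution on the matrices with length in $\mathcal{J}$. By Step~4,
$\omega'(K')=(1+O(1/z))\,\omega(K)$ for typical $K$. By injectivity, the images of the
typical matrices have $\omega'$-mass $1-O(1/z)$. With Step~5 this gives
\[
\frac1W\sum_{n\le j<n+W}F_x(j,t)=\frac1{|\mathcal{J}|}\sum_{j\in\mathcal{J}}F_x(j,ct)+O(1/z)\enspace.
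\]
All lengths here are at least $z^{36}/2$, so by Lemma~\ref{lem:step} consecutive terms
differ by $O(z^{-6})$. Each sum has $O(z^5)$ terms. The two averages are therefore within
$O(1/z)$ of $F_x(n,t)$ and $F_x(n',ct)$, respectively.
\qed
\end{proof}

\section{Unambiguous Semi-Markov Processes}

The reduction of Theorem~\ref{thm:hard} combines sharp residence times with a hidden
choice between many cycles. Theorem~\ref{thm:poly} shows that the first ingredient is
needed. We now show that the second is needed too.

\begin{theorem}\label{thm:unamb}
Over unambiguous semi-Markov processes with standard residence times, and for finite or
infinite $b$, the lag $D_b(s,s')$ can be computed within $\eps$ in deterministic time
polynomial in $|\M|$ and $1/\eps$.
\end{theorem}

Here the scaling law is replaced by a shift, which exists for every distribution.

\begin{lemma}\label{lem:shift}
Let $\mu$ be a probability distribution on $\R_{\ge0}$, let $0<\alpha\le1/8$ and let
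$k\ge1/\alpha$. There is $e\ge0$ such that
$\dist(\mu^{*(k+j)},\mu^{*k}*\delta_{je})=O(\alpha^{1/3})$ for all $0\le j\le\alpha k$.
\end{lemma}

\begin{proof}
Put $R=\alpha^{-2/3}$, so that $R/k\le1/2$. Let $a$ be least with $\mu([0,a])\ge R/k$, and
let $a'$ be greatest with $\mu([a',\infty))\ge R/k$. A median lies between them, so
$a\le a'$. Define $\bar X$ as in Lemma~\ref{lem:conc}, and put $e=\E\bar X$. Replacing the
last $j$ summands $X$ by $\bar X$ changes the sum with probability at most
$2jR/k\le2\alpha R$. If $a=a'$ we are done. Otherwise take $v$ and $\lambda$ from
Lemma~\ref{lem:conc}. The sum of the $j$ new summands deviates from $je$ by more than
$\lambda$ with probability at most $jv/\lambda^2\le\alpha R$. By~\eqref{eq:pert}, the
total error is $3\alpha R+O(R^{-1/2})$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:unamb}]
Take for $\eta$ a small constant multiple of $\eps$, and put $\alpha=\eta^3$. By
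Propositions~\ref{prop:unary} and~\ref{prop:cutoff}, we may assume that there is one label
and consider only lengths up to $n_*$. Lengths below $N$ are evaluated directly.

From each $x\in\{s,s'\}$ there is a single maximal path avoiding $\bot$. Within $N$ steps
it either ends or enters a cycle. Let $L\le N^2$ be a common multiple of the cycle lengths.
We treat each $r\in[N,N+L)$ separately. We can write
\[
G_x(k,t):=F_x(r+kL,t)=c_x\,q_x^k\,(\nu_x*\mu_x^{*k})(t)\enspace,
\]
with $c_x,q_x\in[0,1]$ and probability distributions $\nu_x,\mu_x$.

Divide $[0,n_*]$ into polynomially many consecutive intervals $[k_0,k_1]$ with integer
ends, each satisfying $k_1=k_0+1$ or $k_1\le(1+\alpha)k_0$. If $b$ is finite, we refine
them. As long as an interval has an interior integer, estimate the drop
$G_{s'}(k_0,b)-G_{s'}(k_1,b)$ within $\eta$ by Proposition~\ref{prop:eval}, and bisect the
interval if the estimate exceeds $2\eta$. Since $G_{s'}(\cdot,b)$ is non-increasing, at
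most $1/\eta$ intervals are bisected at each depth. In the end there are polynomially many
intervals, and those with an interior integer have drop at most $3\eta$. The algorithm
evaluates $D(r+kL)$ at all their ends.

It remains to show that an interior point $k=k_0+j$ of $[k_0,k_1]$ does no better than the
ends, up to $O(\eta)$. Such an interval has $k_0\ge1/\alpha$. For $0\le i\le k_1-k_0$ we
have $0\le q_x^{k_0}-q_x^{k_0+i}\le\alpha$, because $y-y^{1+\alpha}\le\alpha$ on $[0,1]$. By
Lemma~\ref{lem:shift} there are $e_s,e_{s'}\ge0$ such that
\begin{equation}\label{eq:shift}
G_x(k_0+i,t)=G_x(k_0,t-ie_x)+O(\eta)
\end{equation}
for all such $i$ and all real $t$. Fix $t\le b$.

If $e_s\le e_{s'}$, replace $(k,t)$ by $(k_0,t-je_{s'})$. By~\eqref{eq:shift}, up to
$O(\eta)$, the value of $G_{s'}$ is unchanged and that of $G_s$ does not increase. If the
new time is negative, the difference of the two values is $0$, which the empty word
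attains.

If $e_s>e_{s'}$, replace $(k,t)$ by $(k_1,t_1)$ with $t_1=t+(k_1-k)e_{s'}$. The same
conclusion follows from~\eqref{eq:shift}. If $t_1>b$, use $(k_1,b)$ instead. This does not
increase $G_s$, and
\[
G_{s'}(k_1,b)\ge G_{s'}(k_0,b)-3\eta\ge G_{s'}(k,t)-3\eta\enspace.
\]
In all cases $G_{s'}-G_s$ decreases by at most $O(\eta)$.
\qed
\end{proof}

\section{Conclusion and Open Problems}

We have classified the additive approximation of the faster-than relation for exponential,
piecewise polynomial and Dirac residence times, with or without a time bound. The gap
problem with $1/\eps$ in unary is $\coNP$-complete. The lag can be approximated in time
polynomial in the input size and $1/\eps$ when the process is unambiguous, and when the
sharpness is polynomially bounded, which covers all continuous-time Markov chains. Unless
$\mathbf{P}=\mathbf{NP}$, neither $\kappa$ nor $1/\eps$ can be replaced by its logarithm in
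Theorem~\ref{thm:poly}. This follows from the uniform instances of Theorem~\ref{thm:hard}
and from Proposition~\ref{prop:precision}.

Three questions remain. First, the exponents in Proposition~\ref{prop:dilate} are large and
we have not optimised them, so a practical algorithm would need a much sharper scaling law.
Second, we give no upper bound for the gap problem when $1/\eps$ is written in binary.
Third, our results concern generative processes. In the reactive model of~\cite{PBL} a
scheduler can give any word probability one, so Lemma~\ref{lem:lasso} does not extend to
arbitrary schedulers, and we leave the complexity of approximation in that model open.

\end{document}
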